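\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\def\DP{{}^{\mathrm{C}}_0\mathcal{D}^\gamma_{\alpha,\beta,\omega}}
\def\Rset{{\mathbb{R}}}
\def\Cset{{\mathbb{C}}}
\def\eu{{\mathrm{e}}}
\def\iu{{\mathrm{i}}}
\def\du{{\,\mathrm{d}}}
\def\cA{{\mathcal{A}}}
\def\cG{{\mathcal{G}}}
\def\bA{{\mathbf{A}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\Large Dimension of chaotic sets of fractional-order systems with Prabhakar derivatives}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{8mm}

\noindent\textbf{Abstract.}
Simulated attractors of fractional-order systems resemble those of ordinary differential equations. We show that in the chaotic regime they are of a different nature. For $C^2$ vector fields and Prabhakar parameters in the completely monotonic range, including Caputo derivatives of order in $(0,1)$, every compact invariant set of trajectories with positive topological entropy has infinite box-counting and packing dimension. Hence no finite-dimensional Lipschitz model reproduces it. The only exceptions are the ordinary derivative and the Davidson--Cole derivative, for which the dimension is always finite. We also consider a hyperbolic basic set of an ordinary differential equation in $\Rset^n$ that satisfies an explicit, open and dense rank condition. For long-memory derivatives sufficiently close to the ordinary one, this set continues to a chaotic limit set with non-empty interior in $\Rset^n$.\\

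\noindent\textbf{Keywords:} Fractional Prabhakar derivative; Caputo derivative; chaos; topological entropy; fractal dimension.

\section{Introduction}

The three-parameter Mittag-Leffler function of Prabhakar \cite{Prabhakar} describes relaxation in dielectric and viscoelastic media. The derivative built on it includes the Caputo derivative and the operators of the Havriliak--Negami and Davidson--Cole models; a survey is given in \cite{Guide}.

Garrappa and Kaslik \cite{GK} determined the stability region of linear systems with this derivative and counted the unstable characteristic roots: there is one for each eigenvalue outside the region. Thus $n$ equations have at most $n$ unstable modes, although they remember their entire past. Beyond the boundary of the region, their simulation of a Brusselator settles on an oscillation much like that of an ordinary planar system, and they point out that a bifurcation theory is missing. Chaotic fractional systems also look low-dimensional \cite{Grigorenko}, and they are commonly described by $n$ Lyapunov exponents \cite{Danca}. This raises a basic question for the nonlinear theory: once transients have disappeared, is the dynamics finite-dimensional?

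It is known that Caputo systems need not generate a dynamical system on $\Rset^n$ \cite{CongTuan}, that they have no non-constant periodic solutions \cite{KS}, and that non-trivial solutions of linear systems do not decay exponentially \cite{CDT}. These facts do not settle the question. For instance, periodic solutions reappear in the limit equation on the whole line \cite{Haacker}. Doan and Kloeden constructed an infinite-dimensional phase space and studied attractors in special cases \cite{DK1,DK2}. However, delay and parabolic equations also have infinite-dimensional phase spaces, and their attractors have finite dimension \cite{MP}. The closest results known to us concern a chaotic signal passed through a linear filter without feedback. Such a filter can raise the dimension \cite{Badii}, and skew products of this kind can have attractors of positive area or with interior points \cite{Tsujii,Bamon}.

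In this paper we answer the question for chaotic dynamics. Our main result (Theorem \ref{T:main}) holds for all $C^2$ vector fields and all parameters in the completely monotonic range, apart from the ordinary and Davidson--Cole derivatives. It states that a compact invariant set of trajectories with positive topological entropy has infinite box-counting and packing dimension. No hyperbolicity, genericity or smallness is assumed. In the two excluded cases the dimension is always finite. What separates the two situations is the branch point of the characteristic function at the origin.

Our second result (Theorem \ref{T:fat}) shows that the effect can be visible in $\Rset^n$ itself. Take a hyperbolic basic set of an ordinary differential equation, such as a horseshoe, which satisfies a generic rank condition. Under any sufficiently weak long memory of the form specified in Section \ref{S:Fat}, some solution near this set accumulates at every point of an open ball.

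Some of the tools are adapted from other fields. The use of harmonic measure in Lemma \ref{L:kink} is in the spirit of the estimates for Littlewood polynomials in \cite{BEK}. Lemma \ref{L:growth} is a finite-time form of the multiplicative ergodic theorem \cite{Ruelle}, related to the avalanche principle \cite{GS}. The last step of Theorem \ref{T:fat} is the covering argument behind blenders \cite{BD}, carried out on a logarithmic time scale.

Section \ref{S:Prelim} introduces the equation and its limit sets. Section \ref{S:Dim} proves the result on dimension, and Section \ref{S:Fat} constructs limit sets with interior points. The questions that remain open are listed in Section \ref{S:End}.

\section{Preliminaries on Prabhakar systems and their limit sets}\label{S:Prelim}

Throughout the paper the parameters satisfy
\begin{equation}\label{param}
\omega\le 0,\qquad 0<\alpha\le 1,\qquad 0<\alpha\gamma\le\beta\le 1 .
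\end{equation}
The Prabhakar kernel
\[
e(t)=\frac{t^{\beta-1}}{\Gamma(\gamma)}\sum_{k=0}^\infty\frac{\Gamma(\gamma+k)(\omega t^\alpha)^k}{k!\,\Gamma(\alpha k+\beta)}
\]
is then completely monotonic (CM) \cite{MG}. Its Laplace transform is $\hat e=1/\Phi$, where
\[
\Phi(s)=s^{\beta-\alpha\gamma}(s^\alpha-\omega)^\gamma .
\]
The value $\omega=0$ gives the Caputo derivative of order $\beta$. We speak of \emph{short memory} for the ordinary derivative ($\omega=0$, $\beta=1$) and for the Davidson--Cole derivative ($\omega<0$, $\alpha=1$, $\beta=\gamma$). In all other cases we speak of \emph{long memory}.

For $f\in C^2(\Rset^n,\Rset^n)$ we consider the system
\begin{equation}\label{sys}
\DP\, y(t)=f(y(t)),\qquad y(0)=y_0,
\end{equation}
understood as the Volterra equation $y(t)=y_0+\int_0^te(t-s)f(y(s))\du s$.

The resolvent $r$, defined by $r+e*r=e$, is CM and integrable \cite[Theorem 5.3.1]{GLS}. Hence $0\le r\le e$ and
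\begin{equation}\label{res}
\hat r=\frac1{1+\Phi},\qquad \int_0^\infty r\le 1,\qquad \int_0^a r\le Ca^\beta\quad(0<a\le 1).
\end{equation}
Put $\bar r(t)=\int_t^\infty r$ and $g(x)=x+f(x)+\Phi(0)y_0$. Then \eqref{sys} is equivalent to
\begin{equation}\label{ivp}
y(t)=(1+\Phi(0))\,\bar r(t)\,y_0+\int_0^tr(t-s)g(y(s))\du s .
\end{equation}

A \emph{complete solution} is a bounded continuous function $u:\Rset\to\Rset^n$ with
\begin{equation}\label{complete}
u=r*g(u),\qquad\text{where}\quad (r*\varphi)(t)=\int_0^\infty r(s)\varphi(t-s)\du s .
\end{equation}
We use the shifts $S_tu=u(t+\cdot)$ and the metric
\[
d(u,v)=\sup_{t\in\Rset}\eu^{-|t|}|u(t)-v(t)| .
\]
On uniformly bounded sets $d$ induces locally uniform convergence, and each $S_t$ is Lipschitz. A \emph{trajectory set} is a non-empty, uniformly bounded, compact, shift-invariant set $\cA$ of complete solutions. It is \emph{chaotic} if $S_1$ has positive topological entropy on $\cA$.

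A bounded solution $y$ of \eqref{ivp} is uniformly continuous. By dominated convergence, the locally uniform limits of $y(t_j+\cdot)$ with $t_j\to\infty$ form a trajectory set $\cA(y)$. The usual limit set of $y$ in $\Rset^n$ is $\Omega(y)=\{u(0):u\in\cA(y)\}$.

The lower and upper box dimensions of a set are the lower and upper limits of $\log N(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$. Here $N(\varepsilon)$ is the least number of sets of diameter at most $\varepsilon$ that cover it. The packing dimension is the infimum, over countable covers, of the supremum of the upper box dimensions of the pieces.

We use the \emph{two-constants theorem} \cite{Ransford} in the following form. Let $D\subset\Cset$ be a domain, $I\subset D$ a non-degenerate compact segment and $K\subset D$ a compact set. There is $\theta\in(0,1)$ such that every holomorphic $F:D\to\Cset^n$ with $|F|\le M$ on $D$ and $|F|\le m\le M$ on $I$ satisfies $|F|\le m^\theta M^{1-\theta}$ on $K$.

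The assumption of long memory enters the main result only through the next lemma.

\begin{lemma}\label{L:branch}
Assume long memory and let $\mathcal R=\{\zeta:|\Re\zeta|<1,\ |\Im\zeta|<3\pi\}$. For all small $\eta>0$, the function $\zeta\mapsto\hat r(\eta\eu^\zeta)$ extends from real $\zeta$ to a holomorphic function $\hat r_\eta$ on $\mathcal R$. Moreover $|\hat r_\eta|\le2$, and
\[
\hat r_\eta(\zeta+2\pi\iu)\ne\hat r_\eta(\zeta)\qquad\text{for }\zeta\in\iu[-2\pi,0].
\]
\end{lemma}

\begin{proof}
If $\omega=0$, then $\Phi(\eta\eu^\zeta)=\eta^\beta\eu^{\beta\zeta}$ with $0<\beta<1$, and the claim is clear. If $\omega<0$, put $\nu=\beta-\alpha\gamma\in[0,1)$. For small $\eta$ the continuation of $\Phi(\eta\eu^\zeta)$ is
\[
\Phi_\eta(\zeta)=|\omega|^\gamma\eta^\nu\eu^{\nu\zeta}\bigl(1+\eta^\alpha\eu^{\alpha\zeta}/|\omega|\bigr)^\gamma .
\]
It tends uniformly to $\Phi(0)\ge0$ as $\eta\to0$, which gives the bound. If $\nu>0$, then $\Phi_\eta(\zeta+2\pi\iu)/\Phi_\eta(\zeta)\to\eu^{2\pi\iu\nu}\neq1$ uniformly. If $\nu=0$, then $\alpha<1$, and $\eta^{-\alpha}(\Phi_\eta(\zeta+2\pi\iu)-\Phi_\eta(\zeta))$ tends uniformly to $\gamma|\omega|^{\gamma-1}\eu^{\alpha\zeta}(\eu^{2\pi\iu\alpha}-1)\ne0$.
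\end{proof}

\section{Dimension of chaotic trajectory sets}\label{S:Dim}

Finite dimension and positive entropy together produce two solutions that are exponentially close, then separate, and then become exponentially close again. We first show that with long memory such a separation cannot begin with exponential growth. We then show that along a typical trajectory it must.

Fix a trajectory set $\cA$. Let $M\ge1$ bound $|u-v|$ and $|g(u)-g(v)|$ for $u,v\in\cA$. Let $L\ge1$ bound $Dg$ and $D^2g$ on the convex hull of the values of these solutions.

\subsection{Solutions that are close twice}

Fix $A\ge1$ and let $R\le T\le AR$. We call $u,v\in\cA$ an \emph{$(R,T)$-pair} if
\[
|u-v|\le\eu^{-R}\qquad\text{on }[-R,0]\cup[T,T+R].
\]
For such a pair we write $w=u-v$ and $W=g(u)-g(v)$, so that $w=r*W$ and $|W|\le L|w|$. We also put
\[
\varphi=W\mathbf 1_{[0,T]},\qquad \psi=w\mathbf 1_{[0,T]},\qquad E=r*\varphi-\psi,\qquad P(t)=\|\varphi\|_{L^2(-\infty,t)} .
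\]
Then $|E|\le2M$, and $E$ vanishes for $t<0$. The words ``for large $R$'' refer to a threshold that depends neither on $T$ nor on the pair.

\begin{lemma}\label{L:error}
For every $B\ge A$ there is $\theta_B\in(0,1)$ such that, for large $R$, every $(R,T)$-pair satisfies $|E|\le\eu^{-\theta_BR}$ on $[0,BR]$.
\end{lemma}

\begin{proof}
Since $r$ is CM, it is holomorphic for $\Re t>0$, with $|r(t)|\le r(\Re t)$. Suppose that $|\chi|\le M$ and that $\chi$ vanishes after $t_0$. Then $r*\chi$ is holomorphic and bounded by $M$ on $\Re t>t_0$. Apply the two-constants theorem in the variable $(t-t_0)/R$. It turns a bound $C\eu^{-aR}$ for $r*\chi$ on $[t_0,t_0+R]$ into a bound $\eu^{-a'R}$ on $[t_0,t_0+(B+2)R]$ for large $R$, where $a'>0$ depends only on $a$ and $B$.

Let $W_1,W_2,W_3$ be the restrictions of $W$ to $(-\infty,-R)$, $[-R,0)$ and $(T,T+R]$, extended by zero. Then $|W_2|,|W_3|\le L\eu^{-R}$. On $[-R,0]$ we have $r*W_1=w-r*W_2=O(\eu^{-R})$. Hence $r*W_1$ is exponentially small on $[-R,T+R]$. Now
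\[
E=-r*(W_1+W_2)\ \text{ on }[0,T],\qquad E=w-r*(W_1+W_2+W_3)\ \text{ on }(T,T+R].
\]
So $E$ is exponentially small on $[0,T+R]$. Since $E=r*\varphi$ after $T$, a second application, with $\chi=\varphi$ and $t_0=T$, completes the proof.
\end{proof}

\begin{lemma}\label{L:kink}
Assume long memory. For every $c>0$ there is $\kappa>0$ with the following property for large $R$. If an $(R,T)$-pair and a time $t_*\in[0,T]$ satisfy
\begin{equation}\label{kink}
P(t)\le\eu^{-c(t_*-t)}\qquad(0\le t\le t_*),
\end{equation}
then $P(t_*)\le\eu^{-\kappa R}$.
\end{lemma}

\begin{proof}
Let $\theta_0$ be the two-constants exponent for $\mathcal R$, the segment $[0,\frac12]$ and the set $\iu[-2\pi,2\pi]$. Put $B=12A/\theta_0$. Choose $\eta<\min\{c/2,\theta_B/B\}$ so small that Lemma \ref{L:branch} applies.

\smallskip\noindent\textit{Going around the branch point.}
The Laplace transforms $\hat\varphi$ and $\hat\psi$ are entire and bounded by $MT\eu^{T|s|}$. Hence
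\[
Y(\zeta)=\hat r_\eta(\zeta)\hat\varphi(\eta\eu^\zeta)-\hat\psi(\eta\eu^\zeta)
\]
is holomorphic on $\mathcal R$, where $|Y|\le\eu^{3A\eta R}$ for large $R$. For $\zeta\in[0,\frac12]$ we have $Y(\zeta)=\hat E(\eta\eu^\zeta)$, so Lemma \ref{L:error} gives
\[
|Y(\zeta)|\le\eta^{-1}\bigl(\eu^{-\theta_BR}+2M\eu^{-\eta BR}\bigr)\le\eu^{-\eta BR/2}.
\]
By the choice of $B$, it follows that $|Y|\le\eu^{-3A\eta R}$ on $\iu[-2\pi,2\pi]$. On the other hand,
\[
Y(\zeta+2\pi\iu)-Y(\zeta)=\bigl(\hat r_\eta(\zeta+2\pi\iu)-\hat r_\eta(\zeta)\bigr)\hat\varphi(\eta\eu^\zeta).
\]
For $\zeta\in\iu[-2\pi,0]$ the first factor is bounded away from zero by Lemma \ref{L:branch}. This bounds $\hat\varphi$ on the circle $|s|=\eta$, and the maximum principle gives
\begin{equation}\label{disc}
|\hat\varphi(s)|\le\eu^{-2A\eta R}\qquad(|s|\le\eta).
\end{equation}

\noindent\textit{Bounded frequencies.}
Let $F(s)=\eu^{st_*}\hat\varphi(s)$. Split the integral over $[0,t_*]$ into unit intervals and use \eqref{kink}. On the strip $0<\Re s<c/2$ this yields
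\[
|F(s)|\le MT+\sum_{j\ge0}\eu^{c(j+1)/2}\eu^{-cj}\le CR .
\]
By \eqref{disc}, $|F|\le\eu^{-A\eta R}$ on $[\eta/2,\eta]$. Choose $K$ such that $|\hat r(\eta+\iu\xi)|\le1/(2L)$ for $|\xi|\ge K$. The two-constants theorem provides $\kappa_1>0$ such that $|F(\eta+\iu\xi)|\le\eu^{-\kappa_1R}$ for $|\xi|\le K$ and large $R$.

\smallskip\noindent\textit{All frequencies.}
Let $\|\chi\|_\eta=\|\eu^{-\eta(t-t_*)}\chi\|_{L^2(\Rset)}$. Lemma \ref{L:error} gives $\|E\|_\eta\le C\eu^{-\eta(B-A)R}$. Since $|\varphi|\le L|\psi|$ and $|\hat r|\le1$ on $\Re s=\eta$, Plancherel's theorem gives
\[
\|\varphi\|_\eta\le L\|r*\varphi\|_\eta+L\|E\|_\eta\le\tfrac12\|\varphi\|_\eta+C\eu^{-\kappa_1R}+C\eu^{-\eta(B-A)R}.
\]
As $P(t_*)\le\|\varphi\|_\eta$, any positive $\kappa<\min\{\kappa_1,\eta(B-A)\}$ has the required property.
\end{proof}

\subsection{Growth of small perturbations}

Let $\mathcal H=L^2((-\infty,0],\Rset^n)$ and choose $\sigma>0$ with $L\hat r(\sigma)\le\frac12$. For $u\in\cA$ consider the linear equation
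\begin{equation}\label{lin}
\chi=Dg(u)\,(r*\chi)+\Xi\quad\text{on }(0,t),\qquad \chi|_{(-\infty,0]}=x\in\mathcal H .
\end{equation}
It is a contraction in $L^2(0,t)$ with the weight $\eu^{-\sigma s}$. So it has a unique solution, and
\begin{equation}\label{linest}
\|\chi\|_{L^2(0,t)}\le2\eu^{\sigma t}\bigl(L\|x\|+\|\Xi\|_{L^2(0,t)}\bigr).
\end{equation}
For $\Xi=0$ define $U_u(t)x=\chi(t+\cdot)|_{(-\infty,0]}$. These operators satisfy
\[
U_u(t+s)=U_{S_tu}(s)U_u(t),\qquad \|x\|\le\|U_u(t)x\|\le3L\eu^{\sigma t}\|x\| ,
\]
and they depend continuously on $u$ in norm. The map $x\mapsto(r*x)|_{(0,1)}$ is compact: it is Hilbert--Schmidt for continuous kernels of compact support, and these approximate $r$ in $L^1$. Therefore $U_u(1)$ is the sum of an isometric shift and a compact operator.

\begin{lemma}\label{L:growth}
Let $\mu$ be an $S_1$-ergodic probability measure on $\cA$ and let $c_*>0$. There are $c\in(0,c_*)$ and Borel sets $\Gamma_\ell\subset\cA$, with $\mu(\Gamma_\ell)\to1$ as the integer $\ell\to\infty$, such that the following holds. If $u\in\Gamma_\ell$, $X=U_u(\ell)$ and $Y=U_{S_\ell u}(\ell)$, then
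\[
\|Xx\|\ge\tfrac12\eu^{c\ell}\|x\|\quad\Longrightarrow\quad\|YXx\|\ge4\eu^{c\ell}\|Xx\| .
\]
\end{lemma}

\begin{proof}
Let $V_k(X)$ be the supremum of $\|Xx_1\wedge\dots\wedge Xx_k\|$ over orthonormal systems $x_1,\dots,x_k$, and let $V_0=1$. This quantity is submultiplicative. By Kingman's theorem \cite{Walters}, $\ell^{-1}\log V_k(U_u(\ell))$ converges almost everywhere to a constant $\chi_k$, and
\[
0\le\chi_k\le\int\log V_k(U_u(1))\du\mu .
\]
For each $\varepsilon>0$, the operator $U_u(1)$ has norm at most $1+\varepsilon$ on a subspace of finite codimension. Hence $k^{-1}\log V_k(U_u(1))\to0$ boundedly, and $\chi_k/k\to0$.

Put $\lambda_k=\chi_k-\chi_{k-1}$ and let $k\ge0$ be the least index with $\lambda_{k+1}<c_*$. Choose $c$ with $\max\{\lambda_{k+1},0\}<c<c_*$. If $k\ge1$, then also $c<\lambda_k$. For a small $\varepsilon>0$, let $\Gamma_\ell$ be the set of $u$ for which
\[
\ell^{-1}\log V_i(X),\qquad \ell^{-1}\log V_i(Y),\qquad (2\ell)^{-1}\log V_i(YX)
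\]
are within $\varepsilon$ of $\chi_i$ for all $i\le k+1$. Then $\mu(\Gamma_\ell)\to1$. We write $a\lesssim b$ if $a\le\eu^{C\varepsilon\ell}b$ for large $\ell$, with an absolute constant $C$.

If $k=0$, then $\|X\|<\frac12\eu^{c\ell}$ for small $\varepsilon$ and large $\ell$, and there is nothing to prove. Let $k\ge1$. Choose orthonormal $x_1,\dots,x_k$ whose volume is multiplied by at least $V_k(YX)/2$ under $YX$. Let $F$ be the span of the vectors $Xx_i$ and $j_1$ their volume. Let $j_2$ be the factor by which $Y$ multiplies volume on $F$. Since $j_1\le V_k(X)$, $j_2\le V_k(Y)$ and $j_1j_2\ge V_k(YX)/2$, we have $j_1,j_2\gtrsim\eu^{\chi_k\ell}$. Consequently, for $x\in\mathcal H$ and $z\in F$,
\begin{align*}
\operatorname{dist}(Xx,F)&\le j_1^{-1}V_{k+1}(X)\|x\|\lesssim\eu^{\lambda_{k+1}\ell}\|x\|,\\
\|Yz\|&\ge j_2V_{k-1}(Y)^{-1}\|z\|\gtrsim\eu^{\lambda_k\ell}\|z\| .
\end{align*}
Define a projection $\Pi$ onto $F$ by requiring that $Y\Pi z$ be the orthogonal projection of $Yz$ on $YF$. Let $z_2,\dots,z_k\in F$ be orthonormal and orthogonal to $\Pi z$. Then
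\[
j_2\|\Pi z\|=\|Y\Pi z\wedge Yz_2\wedge\dots\wedge Yz_k\|\le\|Yz\wedge Yz_2\wedge\dots\wedge Yz_k\|\le V_k(Y)\|z\|,
\]
so $\|\Pi\|\lesssim1$. Suppose now that $\|Xx\|\ge\frac12\eu^{c\ell}\|x\|$. For small $\varepsilon$ and large $\ell$,
\[
\|Xx-\Pi Xx\|\le(1+\|\Pi\|)\operatorname{dist}(Xx,F)\le\tfrac12\|Xx\| .
\]
Hence $\|YXx\|\ge\|Y\Pi Xx\|\gtrsim\eu^{\lambda_k\ell}\|Xx\|$. Since $\lambda_k>c$, this proves the claim.
\end{proof}

\subsection{Entropy and dimension}

We recall a consequence of Katok's entropy formula \cite[Theorem 1.1]{Katok}. If $\mu$ is $S_1$-ergodic with positive entropy, there are $h,\varepsilon_0>0$ with the following property for all large integers $T$. Every set of measure at least $\frac12$ contains at least $\eu^{hT}$ elements, any two of which satisfy $\max_{0\le j<T}d(S_ju,S_jv)>\varepsilon_0$.

We can now prove the main result.

\begin{theorem}\label{T:main}
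Let $f\in C^2$, and let the parameters satisfy \eqref{param} with long memory. Let $\mu$ be an $S_1$-ergodic probability measure of positive entropy on a trajectory set $\cA$. Then every Borel set $Z\subset\cA$ with $\mu(Z)>0$ has infinite lower box dimension.

In particular, every chaotic trajectory set has infinite lower box dimension and infinite packing dimension.
\end{theorem}

\begin{proof}
The second statement follows from the first. Indeed, the variational principle \cite{Walters} provides $\mu$, and in any countable cover of $\cA$ the closure of some piece has positive measure.

Suppose that $Z$ has finite lower box dimension. So has any finite union of shifts of $Z$, and by ergodicity we may assume $\mu(Z)>0.9$. There are then $D>0$ and arbitrarily large $R$ such that $Z$ is covered by at most $\eu^{DR}$ sets of diameter at most $\eu^{-2R}$. Two elements of the same set differ by at most $\eu^{-R}$ on $[-R,R]$.

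\smallskip\noindent\textit{Choice of constants.}
Put $A=2D/h+2$ and $\theta=\theta_A$. Take $c<\theta/(4A)$ from Lemma \ref{L:growth}, and then $\kappa$ from Lemma \ref{L:kink}. Fix
\[
0<\delta<\min\{\kappa,\theta/4\},\qquad\delta'=\beta\delta/4,
\]
and an integer $J$ with $2cA/J<\delta$ and $2\sigma A/J<\delta'$. Finally put $\ell=\lfloor AR/J\rfloor$ and $T=J\ell$, and let $R\to\infty$ along the values above.

\smallskip\noindent\textit{Choice of a pair.}
Consider the set of $u$ such that $u\in Z$, $S_Tu\in Z$, and $S_{j\ell}u\in\Gamma_\ell$ for $0\le j<J$. Its measure is at least $\frac12$ for large $R$. Since $hT>2DR$, it contains two $\varepsilon_0$-separated elements $u,v$ such that $u,v$ lie in one set of the cover and $S_Tu,S_Tv$ lie in one set of the cover. They form an $(R,T)$-pair. Separation gives a time $t_1$ within $\log(M/\varepsilon_0)$ of $[0,T]$ with $|w(t_1)|>\varepsilon_0$. For large $R$ this forces $t_1\in[0,T]$.

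Since $r$ is decreasing, $\int_a^\infty r^2\le r(a)\le1/a$. Hence
\[
|(r*\varphi)(t)|\le M\int_0^ar+a^{-1/2}P(t)\qquad(a>0).
\]
Take $a=P(t)$ when $0<P(t)\le1$, and use \eqref{res} and Lemma \ref{L:error}. We obtain
\begin{equation}\label{sup}
|w(t)|\le CP(t)^{\beta/2}+\eu^{-\theta R}\qquad(0\le t\le T).
\end{equation}
Thus $P(T)$ is bounded below independently of $R$. Since $P(0)=0$, there is $t_*\in(0,T)$ with
\begin{equation}\label{tstar}
P(t_*)=\eu^{-\delta R}.
\end{equation}
We will verify \eqref{kink}. Lemma \ref{L:kink} then contradicts \eqref{tstar}, because $\delta<\kappa$.

\smallskip\noindent\textit{Linearization.}
On $(0,T)$ the function $\varphi$ solves \eqref{lin} with zero history and $|\Xi|\le L|w|^2+L|E|$. For $t\le t_*$, \eqref{sup} gives $|w(t)|\le C\eu^{-\beta\delta R/2}$. Moreover $\|w\|_{L^2(0,t)}\le P(t)+\sqrt T\eu^{-\theta R}$. Therefore, for large $R$,
\[
\|\Xi\|_{L^2(0,t)}\le\eu^{-\delta'R}P(t)\qquad\text{if }t\le t_*\text{ and }P(t)\ge\eu^{-\theta R/2}.
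\]
Put $x_j=\varphi(j\ell+\cdot)|_{(-\infty,0]}$, $P_j=\|x_j\|=P(j\ell)$, $X_j=U_{S_{j\ell}u}(\ell)$ and $m=\lfloor t_*/\ell\rfloor$. If $j<m$ and $P_{j+1}\ge\eu^{-\theta R/2}$, then \eqref{linest} gives
\begin{equation}\label{approx}
\|x_{j+1}-X_jx_j\|\le2\eu^{\sigma\ell-\delta'R}P_{j+1}.
\end{equation}
By the choice of $J$, this error is $o(P_{j+1})$, and it remains so after applying $X_{j+1}$.

\smallskip\noindent\textit{Exponential growth.}
Call an index $j<m$ \emph{fast} if
\[
P_{j+1}\ge\max\{\eu^{-\theta R/2},\,\eu^{c\ell}P_j\}.
\]
Let $j$ be fast and $j+1<m$. By \eqref{approx}, $\|X_jx_j\|=(1+o(1))P_{j+1}\ge\frac12\eu^{c\ell}\|x_j\|$. Lemma \ref{L:growth} gives $\|X_{j+1}X_jx_j\|\ge4\eu^{c\ell}\|X_jx_j\|$. Using \eqref{approx} for $j$ and for $j+1$, we get $P_{j+2}\ge\eu^{c\ell}P_{j+1}$. So $j+1$ is fast.

Let $j_0$ be the first fast index, or $j_0=m$ if there is none. For $j_0\le j\le m$ we have just shown that $P_j\le\eu^{-c(m-j)\ell}P_m$, and $P_m\le\eu^{-\delta R}$. For $j\le j_0$, induction from $P_0=0$ gives $P_j\le\eu^{-\theta R/2}\eu^{cj\ell}$, and $cm\ell\le\theta R/4$. In both cases
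\[
P_j\le\eu^{-\delta R}\eu^{-c(m-j)\ell}.
\]
Since $P$ is non-decreasing, $P(t)\le\eu^{-\delta R+2c\ell}\eu^{-c(t_*-t)}$ on $[0,t_*]$. As $2c\ell\le\delta R$, this is \eqref{kink}.
\end{proof}

The conclusion carries over from the metric $d$ to any Lipschitz description of the dynamics.

\begin{corollary}\label{C:model}
Under the assumptions of Theorem \ref{T:main}, let $\cA$ be chaotic. Let $\Sigma_t$ be a semiflow on a compact metric space $\mathcal X$, with Lipschitz constants at most $C\eu^{Ct}$, and let $\Theta:\mathcal X\to\Rset^n$ be Lipschitz. Suppose that each $u\in\cA$ has the form $u(t)=\Theta(\Sigma_ta)$, $t\ge0$, for some $a\in\mathcal X$. Then $\mathcal X$ has infinite lower box dimension.
\end{corollary}

\begin{proof}
Cover $\mathcal X$ by sets of diameter at most $\eu^{-(2C+1)R}$. Group the elements $u\in\cA$ according to a set containing the point that represents $S_{-R}u$. Two elements of one group differ by $O(\eu^{-R})$ on $[-R,R]$, so their distance is $O(\eu^{-R})$. Hence the lower box dimension of $\cA$ is at most $2C+1$ times that of $\mathcal X$.
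\end{proof}

\begin{remark}
Let $y$ be a bounded solution of \eqref{sys} with long memory. Suppose that $y(t)-\Theta(z(t))\to0$, where $\Theta$ is Lipschitz and $z$ is a bounded solution of a locally Lipschitz autonomous ordinary differential equation in some $\Rset^m$. Corollary \ref{C:model}, applied to the closure of the orbit of $z$, shows that $\cA(y)$ has zero entropy.
\end{remark}

The two cases excluded from Theorem \ref{T:main} are true exceptions. This follows from a standard covering argument \cite{MP,EMZ}.

\begin{proposition}\label{P:short}
For $f\in C^2$ and short memory, every trajectory set has finite upper box dimension.
\end{proposition}

\begin{proof}
Either $r(t)=\eu^{-t}$ or $r(t)\le\eu^{\omega t}t^{\gamma-1}/\Gamma(\gamma)$ with $\omega<0$. So $\eu^{at}r(t)$ is integrable for some $a>0$. For $w=u-v$ put $\|w\|_*=\sup_{t\le0}\eu^{at}|w(t)|$. From $|w|\le L\,r*|w|$ and $L\hat r(\sigma)\le\frac12$ we get $|w(t)|\le C\eu^{\sigma t}\|w\|_*$ for $t\ge0$. Since also $|w|\le M$, the metric $d$ is bounded by a multiple of a positive power of $\|\cdot\|_*$. It therefore suffices to work with this norm.

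Fix $\tau$ with $\eu^{-a\tau}\le\frac12$. By $w=r*W$ and the Arzel\`a--Ascoli theorem, the functions $w/\|w\|_*$ lie in a fixed compact subset of $C[0,\tau]$. Hence there is $N_0$ such that any subset of $\cA$ of diameter at most $\delta$ splits into at most $N_0$ parts whose images under $S_\tau$ have diameter at most $\delta/2$. As $S_\tau\cA=\cA$, the set $\cA$ is covered by $N_0^j$ sets of diameter $O(2^{-j})$, for every $j$.
\end{proof}

\section{Limit sets with non-empty interior}\label{S:Fat}

We now construct chaotic limit sets to which Theorem \ref{T:main} applies, and we study them as subsets of $\Rset^n$.

\subsection{Hyperbolic sets and a rank condition}

Let $\Lambda$ be a \emph{basic set} of $x'=f(x)$. By this we mean a compact, hyperbolic, locally maximal, transitive invariant set which contains no equilibrium and is not a single closed orbit. We use the following standard facts \cite{FH}. The flow on $\Lambda$ is expansive, has positive entropy and has a local product structure. It has infinitely many closed orbits, and the unstable manifold of each meets $\Lambda$ in a dense subset. The set $\Lambda$ and its closed orbits persist under $C^1$-small perturbations. Below, an \emph{orbit} is a solution $x:\Rset\to\Lambda$, and its time variable is called $\tau$.

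Choose a $C^1$ vector field $N$ on $\Rset^n$ with $N=f/|f|^2$ on $\Lambda$, and put
\[
\bA(x)=Df(x)-f(x)N(x)^{\top}.
\]
For an orbit $x$ and a bounded function $\phi$, the equation $\zeta'=\bA(x)\zeta+\phi$ has a unique bounded solution $\zeta=\cG_x\phi$. There are $C,\lambda>0$, independent of $x$, such that
\begin{equation}\label{green}
|\cG_x\phi(\tau)|\le C\int_\Rset\eu^{-\lambda|\tau-\tau'|}|\phi(\tau')|\du\tau' .
\end{equation}
To see this, write $\zeta=\zeta_1+af(x)$ and $\phi=\phi_1+a_1f(x)$, with $\zeta_1,\phi_1$ in the sum of the stable and unstable bundles. The equation splits into the hyperbolic equation $\zeta_1'=Df(x)\zeta_1+\phi_1$ and the stable equation $a'=-a-\langle N(x),\zeta_1\rangle+a_1$.

For constant $v\in\Rset^n$ we put $G(x(0))v=(\cG_xv)(0)$. By uniqueness, the matrix $G(p)$ depends continuously on $p\in\Lambda$. If $p$ is periodic, then $G(p)v$ describes, modulo $f(p)$, the first-order displacement of its closed orbit under a constant force $v$. Our hypothesis is the following.

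\begin{quote}
(R) There are closed orbits $O_0,\dots,O_{n-1}\subset\Lambda$, with time averages $m_0,\dots,m_{n-1}$, and a point $p\in O_0$, such that
\[
f(p),\quad G(p)(m_1-m_0),\quad\dots,\quad G(p)(m_{n-1}-m_0)
\]
are linearly independent.
\end{quote}

\begin{lemma}\label{L:generic}
Let $f\in C^k$, $k\ge2$, have a basic set $\Lambda$. Condition (R) holds for the continuation of $\Lambda$ for an open and dense set of vector fields in a $C^k$ neighbourhood of $f$.
\end{lemma}

\begin{proof}
Openness follows from the continuous dependence of hyperbolic closed orbits on the field. For density, start from any field in the neighbourhood, again called $f$, and choose $n$ distinct closed orbits $O_i$ and $p\in O_0$.

Replace $f$ by $f/(1+s\varrho)$, where $\varrho\ge0$ is a smooth bump function. Modulo $f$, this amounts to multiplying the force $v$ by $1+s\varrho$ in the linearized equation. The map $G(p):\Rset^n\to\Rset^n/\Rset f(p)$ thus becomes $G_0+sG_1$, where
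\[
G_1v=(I-\mathcal M(\tau_0,0))^{-1}\int_0^{\tau_0}\varrho(x(\tau))\,\mathcal M(\tau_0,\tau)[v]\du\tau .
\]
Here $x$ parametrizes $O_0$ with $x(0)=p$ and period $\tau_0$, $\mathcal M$ is the linearized flow modulo $f$, and $[v]$ is the class of $v$. If $\varrho$ is concentrated near one point of $O_0$, then $G_1$ is onto. Hence $G_0+sG_1$ is onto for all but finitely many $s$, and we fix a small such $s$.

Next conjugate the field by a smooth diffeomorphism close to the identity, which is the identity near $O_0$ and a translation near each other $O_i$. This moves $m_1,\dots,m_{n-1}$ independently and leaves $m_0$ and $G(p)$ unchanged. For almost all small translations, (R) holds.
\end{proof}

From now on the closed orbits in (R) are fixed. We say that an orbit $x$ \emph{has mean $m$ before $-T$} if
\[
\Bigl|\int_a^b(x(\tau)-m)\du\tau\Bigr|\le C_0\qquad\text{for all }a<b\le-T .
\]
The constant $C_0$ is chosen so large that each $O_i$ has mean $m_i$ in this sense, and that the next lemma holds. We decrease $\lambda$ if necessary.

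\begin{lemma}\label{L:switch}
For every orbit $x$, every $T$ and every $i$, there is an orbit $\tilde x$ which has mean $m_i$ before $-T$ and satisfies
\begin{equation}\label{asym}
|\tilde x(\tau)-x(\tau)|\le C_0\eu^{-\lambda(\tau+T)}\qquad(\tau\ge-T).
\end{equation}
\end{lemma}

\begin{proof}
A sufficiently large compact piece of the unstable manifold of $O_i$ contains points of $\Lambda$ as close as we wish to every point of $\Lambda$. By the local product structure, a slightly larger piece meets the local strong stable manifold of $x(-T)$ at a point of $\Lambda$. Take this point as $\tilde x(-T)$. Then \eqref{asym} holds. Backwards in time, $\tilde x$ converges exponentially to a parametrization of $O_i$, with uniform constants.
\end{proof}

\subsection{Continuation of the hyperbolic set}

Fix $\alpha,\gamma$ with $\alpha\gamma<1$. Let $(\beta,\omega)\neq(1,0)$ satisfy \eqref{param} and be close to $(1,0)$. Then $\Phi(0)=0$ and $g(x)=x+f(x)$. Moreover $\Phi(s)$ is asymptotic to a positive multiple of $s^\nu$ as $s\to0$, where $\nu=\beta-\alpha\gamma$ if $\omega<0$ and $\nu=\beta$ if $\omega=0$. In both cases $0<\nu<1$, so the memory is long.

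In the rest of this section, $C$ denotes constants independent of $\beta$, $\omega$ and the orbits. The letter $\varepsilon$ denotes positive quantities that tend to zero as $(\beta,\omega)\to(1,0)$, uniformly in the orbits. Thresholds for ``large'' times may depend on the parameters, but not on the orbits.

Put $r_\circ(t)=\eu^{-t}$, $q=r-r_\circ$ and
\[
q^*(s)=\sup_{s/2\le t\le3s/2}\bigl(|q(t)|+t|q'(t)|\bigr),\qquad k(s)=q^*(s)+\int_s^\infty\frac{q^*(t)}t\du t .
\]

\begin{lemma}\label{L:kernel}
We have $\|k\|_{L^1}\le\varepsilon$. There is $c>0$, depending on the parameters, such that $r(t)\sim c\nu t^{-1-\nu}$ and $\bar r(t)\sim ct^{-\nu}$ as $t\to\infty$. Moreover $k(t)\le Cr(t)$ for large $t$.
\end{lemma}

\begin{proof}
By Bernstein's theorem, $r(t)=\int\xi\eu^{-\xi t}\,\varpi(\mathrm d\xi)$ for a probability measure $\varpi$ on $(0,\infty)$. As $(\beta,\omega)\to(1,0)$ we have $\hat r(s)\to1/(1+s)$ for $s>0$. So $\varpi$ converges weakly to the unit mass at $1$.

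The norm $q\mapsto\int q^*$ is invariant under $q(t)\mapsto\xi q(\xi t)$. Hence the norm of $\xi\eu^{-\xi t}-\eu^{-t}$ is bounded in $\xi$, and it tends to zero as $\xi\to1$. Integrating against $\varpi$ gives $\int k=2\int q^*\to0$.

The Laplace transform of $\bar r$ is $\Phi(s)/(s(1+\Phi(s)))$. The asymptotic formulas therefore follow from Karamata's Tauberian theorem and the monotone density theorem \cite[Section 1.7]{BGT}. The last claim follows from these formulas and from $t|r'(t)|\le r(t/2)$.
\end{proof}

We look for complete solutions close to an orbit $x$, after a change of time. For a small bounded continuous function $z$, put
\[
U=x+z,\qquad\eta=-\langle N(x),z\rangle,\qquad t(\tau)=\int_0^\tau(1+\eta),
\]
and define $u$ by $u(t(\tau))=U(\tau)$. We always have $|\eta|\le\frac12$. For a kernel $a$ let
\[
K_a(\tau)=\int_{-\infty}^\tau a\bigl(t(\tau)-t(\tau')\bigr)(1+\eta(\tau'))\,g(U(\tau'))\du\tau' .
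\]
Then $u$ is a complete solution if and only if $U=K_r$.

Put $b=K_q$. The equation $U=K_r$ says that $V=U-b$ equals $K_{r_\circ}$. Equivalently, $V$ is a bounded solution of $V'=(1+\eta)(f(U)+b)$. In terms of $\zeta=z-b$ this reads
\[
\zeta'=\bA(x)\zeta+(\bA(x)+I)b+Q(x,z,b),
\]
where
\[
Q(x,z,b)=(1-\langle N(x),z\rangle)(f(x+z)+b)-f(x)-\bA(x)z-b .
\]
The function $Q$ is $C^1$, and it vanishes together with all its first derivatives when $z=b=0$. Thus $u$ is a complete solution if and only if
\begin{equation}\label{fix}
z=b+\cG_x\bigl[(\bA(x)+I)b+Q(x,z,b)\bigr],\qquad b=K_q .
\end{equation}

For two pairs $(x,z)$ and $(\tilde x,\tilde z)$, write $\delta x=\tilde x-x$, and similarly for the other quantities. Put $\Delta=|\delta x|+|\delta z|$. At the lag $s=\tau-\tau'$, both arguments of $q$ lie in $[s/2,3s/2]$. So the two values of $q$ differ by at most $2s^{-1}q^*(s)\int_0^s|\delta\eta(\tau-s')|\du s'$. By Fubini's theorem, for $0<S\le\infty$ the lags $s<S$ contribute to $\delta b(\tau)$ at most
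\begin{equation}\label{diff}
C\int_0^Sk(s)\Delta(\tau-s)\du s .
\end{equation}

\begin{proposition}\label{P:cont}
There is $\rho>0$ such that the following holds for $(\beta,\omega)$ close to $(1,0)$.
\begin{itemize}
\item[i.] For each orbit $x$ there is exactly one $z_x$ with $\|z_x\|_\infty\le\rho$ that yields a complete solution $u_x$. It satisfies $\|z_x\|_\infty\le\varepsilon$.
\item[ii.] The map $x(0)\mapsto u_x$ is an orbit equivalence between $\Lambda$ and a chaotic trajectory set $\cA_\Lambda$.
\item[iii.] There is $y_0$ within $\varepsilon$ of $\Lambda$ such that the solution $y$ of \eqref{sys} is bounded and $\cA(y)=\cA_\Lambda$.
\end{itemize}
\end{proposition}

\begin{proof}
\textit{Statement (i).} Choose $\rho$ so that $Q$ has a small Lipschitz constant for $|z|,|b|\le\rho$. By \eqref{diff} and Lemma \ref{L:kernel}, the map $z\mapsto b$ has size and Lipschitz constant at most $\varepsilon$ in the supremum norm. By \eqref{green}, the right side of \eqref{fix} is then a contraction of the ball of radius $\rho$. Its value at $z=0$ has size at most $\varepsilon$.

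\textit{Statement (ii).} The solutions $u_x$ are equicontinuous by \eqref{complete}, and hence so are the $z_x$. Uniqueness therefore implies that $u_x$ depends continuously on $x(0)$. It also gives $u_{x(s+\cdot)}=S_{t(s)}u_x$.

If $u_{\tilde x}=u_x$, then $\tilde x$ stays within $\varepsilon$ of $x$ after a change of time. By expansiveness, $\tilde x=x(s+\cdot)$ with $s$ small. If $s\ne0$, then $u_x$ has the small period $|t(s)|$, so the range of $x$ has small diameter. This is impossible, since $\Lambda$ is compact and has no equilibrium. Hence the map is a homeomorphism onto its image and takes orbits to orbits. Positivity of entropy is preserved by orbit equivalence of flows without fixed points on compact metric spaces \cite{Ohno}. So $\cA_\Lambda$ is chaotic.

\textit{Statement (iii).} Take an orbit $x$ whose $\omega$-limit set is $\Lambda$, and look for $z$ on $[0,\infty)$. In the definition of $K_a$, replace $\eta$ by $0$ and $g(U)$ by $U(0)$ for $\tau'<0$. By \eqref{ivp}, the equation $U=K_r$ now says that $y(t(\tau))=U(\tau)$ solves \eqref{sys} with $y_0=U(0)$.

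Solve \eqref{fix} on $[0,\infty)$, with the argument of $\cG_x$ extended by zero. The same contraction argument applies. Since $\int q=0$, we have $b(0)=0$. Thus $V=U-b$ solves $V'=(1+\eta)(g(U)-V)$ with $V(0)=U(0)$. This gives $V=K_{r_\circ}$ and $U=K_r$.

Let $\tau_j\to\infty$. Along a subsequence, $x(\tau_j+\cdot)$ converges to an orbit $\bar x$ and $z(\tau_j+\cdot)$ converges to some $\bar z$. The pair $(\bar x,\bar z)$ represents the limit of $y(t(\tau_j)+\cdot)$, which is a complete solution. By (i), this limit is $u_{\bar x}$. Every orbit $\bar x$ arises in this way.
\end{proof}

We put $H(x(0))=u_x(0)=x(0)+z_x(0)$. The map $H:\Lambda\to\Rset^n$ is continuous, and $\Omega(y)=H(\Lambda)$ for the solution in (iii).

\subsection{Influence of the remote past}

For an ordinary differential equation, changing the past before $-T$ as in Lemma \ref{L:switch} moves the present position by $O(\eu^{-\lambda T})$. With long memory the displacement is algebraic, and its leading term can be computed.

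\begin{lemma}\label{L:resp}
Let $x$ and $\tilde x$ be orbits.
\begin{itemize}
\item[i.] For every $s$, $|H(x(s))-H(x(0))-(x(s)-x(0))|\le\varepsilon|s|$.
\item[ii.] Suppose that \eqref{asym} holds, and that $x$ and $\tilde x$ have means $m$ and $\tilde m$ before $-T$, both among the $m_i$. Then, for large $T$,
\[
\bigl|H(\tilde x(0))-H(x(0))-\bar r(T)\,G(x(0))(\tilde m-m)\bigr|\le\varepsilon\,\bar r(T).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Subtract the differential equations for $\zeta$ and $\tilde\zeta$. Since $z$, $\tilde z$, $b$ and $\tilde b$ have size at most $\varepsilon$, we obtain
\begin{equation}\label{dz}
\delta z=\delta b+\cG_x\bigl[(\bA(x)+I)\delta b+\Xi\bigr],\qquad|\Xi|\le\varepsilon(\Delta+|\delta b|).
\end{equation}
Extend $k$ by zero to negative times and put $e_\lambda(s)=\eu^{-\lambda|s|}$. By \eqref{green} and \eqref{diff},
\begin{equation}\label{renew}
|\delta z|\le k_1*\Delta,\qquad k_1=C(k+e_\lambda*k)+\varepsilon e_\lambda,
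\end{equation}
with convolutions taken over $\Rset$. Lemma \ref{L:kernel} gives $\|k_1\|_{L^1}\le\varepsilon$, and $\int_{t/2}^\infty k_1\le C\bar r(t)$ for large $t$. In particular $\|\delta z\|_\infty\le\varepsilon\|\delta x\|_\infty$. Taking $\tilde x=x(s+\cdot)$ proves (i).

For (ii), let $\phi(t)=\sup_{\tau\ge t-T}\Delta(\tau)$, so that $\phi\le C$. Split the convolution in \eqref{renew} at the lag $t/2$ and use \eqref{asym}. For large $t$ this gives
\[
\phi(t)\le C\bar r(t)+\tfrac18\phi(t/2).
\]
Also $\bar r(t/2)\le2\bar r(t)$ for large $t$. Iteration yields $\phi(t)\le C\bar r(t)+O(t^{-3})$, where the last term may depend on the parameters. Hence
\begin{equation}\label{phi}
\phi(t)\le C\bar r(t)\qquad\text{for large }t,
\end{equation}
with a threshold independent of $T$.

Let $|\tau|\le\sqrt T$. We split the integrals defining $b(\tau)$ and $\tilde b(\tau)$ at $\tau'=-T$. By \eqref{diff}, the range $\tau'>-T$ contributes to $\delta b(\tau)$ at most
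\[
C\|k\|_{L^1}\phi(T/2)+Cr(T/4)\int_0^{T/2}\phi(t)\du t .
\]
Here $r(T/4)\le C\bar r(T)/T$, and the integral is $o(T)$ by \eqref{phi}. So this contribution is at most $\varepsilon\bar r(T)$ for large $T$.

In the range $\tau'<-T$ we treat the two solutions separately. Since $|\eta|,|z|\le\varepsilon$, Lemma \ref{L:kernel} gives
\[
q\bigl(t(\tau)-t(\tau')\bigr)(1+\eta(\tau'))\,g(U(\tau'))=r(\tau-\tau')\bigl(g(x(\tau'))+O(\varepsilon)\bigr).
\]
Now $g(x)=x+x'$, so $g(x)-m$ has a bounded primitive on $(-\infty,-T]$. As $r$ is decreasing, integration by parts shows that this range contributes
\[
\bar r(T+\tau)(m+O(\varepsilon))+O(r(T+\tau))=\bar r(T)(m+O(\varepsilon))
\]
to $b(\tau)$. The same holds for $\tilde b$ with $\tilde m$. Altogether,
\[
\delta b(\tau)=\bar r(T)\bigl(\tilde m-m+O(\varepsilon)\bigr),\qquad|\Xi(\tau)|\le\varepsilon\bar r(T)\qquad(|\tau|\le\sqrt T).
\]

Insert this in \eqref{dz} at $\tau=0$. By \eqref{green}, the range $|\tau'|>\sqrt T$ contributes $O(\eu^{-\lambda\sqrt T})=o(\bar r(T))$. For a constant vector $v$ we have $\cG_x[\bA(x)v]=-v$, and hence $v+\cG_x[(\bA(x)+I)v]=\cG_xv$. Therefore
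\[
\delta z(0)=\bar r(T)\bigl(G(x(0))(\tilde m-m)+O(\varepsilon)\bigr).
\]
Since $\delta x(0)=O(\eu^{-\lambda T})$, statement (ii) follows.
\end{proof}

We come to the second result.

\begin{theorem}\label{T:fat}
Let $f\in C^2$ have a basic set $\Lambda$ satisfying (R). Fix $0<\alpha\le1$ and $\gamma>0$ with $\alpha\gamma<1$. For all $(\beta,\omega)\ne(1,0)$ sufficiently close to $(1,0)$, with $\beta\le1$ and $\omega\le0$, system \eqref{sys} has a bounded solution $y$ with the following properties.
\begin{itemize}
\item[i.] The set $\cA(y)$ is orbit equivalent to $\Lambda$, is chaotic, and has infinite lower box dimension and infinite packing dimension.
\item[ii.] The limit set $\Omega(y)$ has non-empty interior in $\Rset^n$.
\end{itemize}
As $(\beta,\omega)\to(1,0)$, the distance from $y(0)$ to $\Lambda$ and the Hausdorff distance between $\Omega(y)$ and $\Lambda$ tend to zero.
\end{theorem}

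\begin{proof}
By Proposition \ref{P:cont} and Theorem \ref{T:main}, it remains to show that $H(\Lambda)$ contains a ball.

\smallskip\noindent\textit{A covering property.}
Let $\pi$ be the orthogonal projection onto $f(p)^\perp$. Let $\bar m$ be the average of the $m_i$, and put $v_i=G(p)(m_i-\bar m)$. By (R), the origin is an interior point of the convex hull of the $\pi v_i$ in $f(p)^\perp$. So there is $a>0$ such that, for every $Z\in\Rset^n$, some $i$ satisfies $\langle\pi Z,v_i\rangle\le-3a|\pi Z|$. For this $i$ and $\sigma>0$,
\[
|\pi(Z+\sigma v_i)|^2\le|\pi Z|^2-6a\sigma|\pi Z|+\sigma^2\max_l|v_l|^2 .
\]
The right side is convex in $|\pi Z|$. Checking the values $|\pi Z|=0$ and $|\pi Z|=a$, we can fix a small $\sigma\in(0,\frac12)$ such that
\begin{equation}\label{cover}
|Z|\le a\quad\Longrightarrow\quad|\pi(Z+\sigma v_i)|\le(1-2\sigma)a\ \text{ for some }i .
\end{equation}
The numbers $a$ and $\sigma$ do not depend on $(\beta,\omega)$.

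\smallskip\noindent\textit{Successive corrections.}
Take $(\beta,\omega)$ close to $(1,0)$, and then $R_0>0$ small. Put $R_j=(1-\sigma)^jR_0$ and define $T_j$ by $\bar r(T_j)=R_j$. For small $R_0$, all the $T_j$ are large and $T_{j+1}\ge T_j+1$. Let $\xi$ be any point of the ball
\begin{equation}\label{ball}
|H(p)-R_0v_0-\xi|\le aR_0 .
\end{equation}
We construct orbits $x_j$ and indices $i_j$ such that $x_j$ has mean $m_{i_j}$ before $-T_j$ and
\begin{equation}\label{induct}
H(x_j(0))-\xi=R_j(v_{i_j}+Z_j),\qquad|Z_j|\le a .
\end{equation}
The construction will also give $|x_{j+1}(0)-x_j(0)|\le CR_j$. So all the points $x_j(0)$ stay within $CR_0/\sigma$ of $p$.

Start with the periodic orbit $x_0$ with $x_0(0)=p$, and with $i_0=0$. Given $x_j$, choose $i=i_{j+1}$ by applying \eqref{cover} to $Z_j$. Let $\tilde x$ be the orbit given by Lemma \ref{L:switch} for $x_j$, $T_j$ and $i$. Define $s$ by
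\[
sf(p)=-R_j(I-\pi)(Z_j+\sigma v_i),
\]
and put $x_{j+1}=\tilde x(s+\cdot)$. Then $|s|\le CR_j\le1$, so $x_{j+1}$ has mean $m_i$ before $-T_{j+1}$. By \eqref{asym}, $|x_{j+1}(0)-x_j(0)|\le CR_j$.

Both parts of Lemma \ref{L:resp}, together with the continuity of $G$ and $f$ at $p$, give
\[
H(x_{j+1}(0))-H(x_j(0))=R_j(v_i-v_{i_j})+sf(p)+R_j\Upsilon_j .
\]
Here $|\Upsilon_j|\le\sigma a$ for all $j$, provided first $\varepsilon$ and then $R_0$ were chosen small enough. Adding \eqref{induct}, we find
\[
H(x_{j+1}(0))-\xi=R_{j+1}v_i+R_j\bigl(\pi(Z_j+\sigma v_i)+\Upsilon_j\bigr).
\]
By \eqref{cover}, the last term has norm at most $(1-\sigma)aR_j=aR_{j+1}$. This is \eqref{induct} for $j+1$.

It follows that $H(x_j(0))\to\xi$. Since $H(\Lambda)$ is compact, it contains the whole ball \eqref{ball}.
\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{T:fat}, fix a neighbourhood of $\Lambda$. For $(\beta,\omega)\ne(1,0)$ close enough to $(1,0)$, every closed subset of $\Rset^n$ that attracts all solutions starting in this neighbourhood contains $\Omega(y)$. Such an attractor therefore has dimension $n$ and positive volume, even if $\operatorname{div}f<0$ everywhere. The case $\omega=0$ gives this conclusion for Caputo derivatives of all orders $\beta<1$ sufficiently close to $1$.
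\end{remark}

\begin{remark}
The ball \eqref{ball} shrinks as the memory becomes weaker. So Theorem \ref{T:fat} is consistent with simulations that show a thin attractor at finite resolution. Those pictures need not reflect the dimension of the limit set.
\end{remark}

\section{Concluding remarks}\label{S:End}

For $C^2$ systems with Prabhakar derivatives in the completely monotonic range, we have obtained a dichotomy. With the ordinary or the Davidson--Cole derivative, all trajectory sets have finite box dimension. With any other derivative of the family, a trajectory set of finite box or packing dimension has zero topological entropy. Near the ordinary derivative, and under the generic condition (R), we have also found chaotic limit sets with interior points in $\Rset^n$.

Some questions remain open. Theorem \ref{T:main} does not determine the Hausdorff dimension. It also does not assert that chaos occurs for every choice of parameters; our examples have $(\beta,\omega)$ near $(1,0)$. We have not verified (R) for the Lorenz system. For the R\"ossler system (R) fails, because two linear equations force all time averages onto a line, so Theorem \ref{T:fat} applies only after a perturbation of the field. Treating such systems directly would require further terms of the expansion in Lemma \ref{L:resp}.

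\begin{thebibliography}{99}\small

\bibitem{Badii} R. Badii, G. Broggi, B. Derighetti, M. Ravani, S. Ciliberto, A. Politi, M.A. Rubio, Dimension increase in filtered chaotic signals. Phys. Rev. Lett. 60 (1988), 979--982.

\bibitem{Bamon} R. Bam\'on, J. Kiwi, J. Rivera-Letelier, R. Urz\'ua, On the topology of solenoidal attractors of the cylinder. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 23 (2006), 209--236.

\bibitem{BGT} N.H. Bingham, C.M. Goldie, J.L. Teugels, Regular Variation. Cambridge University Press, 1987.

\bibitem{BD} C. Bonatti, L.J. D\'iaz, Persistent nonhyperbolic transitive diffeomorphisms. Ann. of Math. 143 (1996), 357--396.

\bibitem{BEK} P. Borwein, T. Erd\'elyi, G. K\'os, Littlewood-type problems on $[0,1]$. Proc. London Math. Soc. 79 (1999), 22--46.

\bibitem{CDT} N.D. Cong, T.S. Doan, H.T. Tuan, On fractional Lyapunov exponent for solutions of linear fractional differential equations. Fract. Calc. Appl. Anal. 17 (2014), 285--306.

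\bibitem{CongTuan} N.D. Cong, H.T. Tuan, Generation of nonlocal fractional dynamical systems by fractional differential equations. J. Integral Equations Appl. 29 (2017), 585--608.

\bibitem{Danca} M.-F. Danca, N. Kuznetsov, Matlab code for Lyapunov exponents of fractional-order systems. Int. J. Bifurcation Chaos 28 (2018), 1850067.

\bibitem{DK1} T.S. Doan, P.E. Kloeden, Semi-dynamical systems generated by autonomous Caputo fractional differential equations. arXiv:1905.09159.

\bibitem{DK2} T.S. Doan, P.E. Kloeden, Attractors of Caputo fractional differential equations with triangular vector fields. arXiv:2108.11715.

\bibitem{EMZ} M. Efendiev, A. Miranville, S. Zelik, Exponential attractors for a nonlinear reaction-diffusion system in $\Rset^3$. C. R. Acad. Sci. Paris S\'er. I 330 (2000), 713--718.

\bibitem{FH} T. Fisher, B. Hasselblatt, Hyperbolic Flows. European Mathematical Society, 2019.

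\bibitem{GK} R. Garrappa, E. Kaslik, Stability of fractional-order systems with Prabhakar derivatives. arXiv:2008.03751.

\bibitem{Guide} A. Giusti, I. Colombaro, R. Garra, R. Garrappa, F. Polito, M. Popolizio, F. Mainardi, A practical guide to Prabhakar fractional calculus. Fract. Calc. Appl. Anal. 23 (2020), 9--54.

\bibitem{GS} M. Goldstein, W. Schlag, H\"older continuity of the integrated density of states for quasi-periodic Schr\"odinger equations and averages of shifts of subharmonic functions. Ann. of Math. 154 (2001), 155--203.

\bibitem{Grigorenko} I. Grigorenko, E. Grigorenko, Chaotic dynamics of the fractional Lorenz system. Phys. Rev. Lett. 91 (2003), 034101.

\bibitem{GLS} G. Gripenberg, S.-O. Londen, O. Staffans, Volterra Integral and Functional Equations. Cambridge University Press, 1990.

\bibitem{Haacker} P.-E. Haacker, R.I. Leine, R. Chaudhary, K. Diethelm, A. Schmidt, S. Hashemishahraki, Hill-type stability analysis of periodic solutions of fractional-order differential equations. arXiv:2509.24639.

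\bibitem{KS} E. Kaslik, S. Sivasundaram, Non-existence of periodic solutions in fractional-order dynamical systems and a remarkable difference between integer and fractional-order derivatives of periodic functions. arXiv:1108.2825.

\bibitem{Katok} A. Katok, Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. Publ. Math. IH\'ES 51 (1980), 137--173.

\bibitem{MG} F. Mainardi, R. Garrappa, On complete monotonicity of the Prabhakar function and non-Debye relaxation in dielectrics. J. Comput. Phys. 293 (2015), 70--80.

\bibitem{MP} J. Mallet-Paret, Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. J. Differential Equations 22 (1976), 331--348.

\bibitem{Ohno} T. Ohno, A weak equivalence and topological entropy. Publ. Res. Inst. Math. Sci. 16 (1980), 289--298.

\bibitem{Prabhakar} T.R. Prabhakar, A singular integral equation with a generalized Mittag Leffler function in the kernel. Yokohama Math. J. 19 (1971), 7--15.

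\bibitem{Ransford} T. Ransford, Potential Theory in the Complex Plane. Cambridge University Press, 1995.

\bibitem{Ruelle} D. Ruelle, Characteristic exponents and invariant manifolds in Hilbert space. Ann. of Math. 115 (1982), 243--290.

\bibitem{Tsujii} M. Tsujii, Fat solenoidal attractors. Nonlinearity 14 (2001), 1011--1027.

\bibitem{Walters} P. Walters, An Introduction to Ergodic Theory. Springer, 1982.

\end{thebibliography}

\end{document}
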